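# A fully lopsided iteration is worst-case optimal among deterministic splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The PMHSS and lopsided PMHSS iterations, like many splitting methods, alternate between solves with different matrices. We prove that, for deterministic methods, alternation cannot improve the worst-case convergence factor per solve. The system matrix and the admissible solves are arbitrary complex linear combinations of finitely many Hermitian matrices of unrestricted order, about which only semidefinite inequalities between real combinations are known. Any number of matrix-vector products, fixed in advance, is free. To each admissible solve we attach a number $\rho<1$. No adaptive method can guarantee a relative residual below the product of the numbers attached to its solves, and a short recurrence with one fixed solve converges with the factor $\rho$ of that solve. As an application, we find the optimal factor for complex symmetric systems with real shifted solves under eigenvalue bounds on the preconditioned real and imaginary parts. It has a closed form when the bounds on the real part have ratio at least 8.

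**Keywords** Complex symmetric linear system · Splitting iteration · Lopsided PMHSS iteration · Optimal convergence factor · Lower bound

**Mathematics Subject Classifications** 65F10 · 65F08 · 65Y20

## 1 Introduction

Our starting point is the complex symmetric system

$$Ax=b,\qquad A=W+iT, \tag{1}$$

where $W$ and $T$ are real symmetric. For some symmetric positive definite $V$, they are assumed to satisfy

$$\lambda_{\min}V\preceq W\preceq\lambda_{\max}V,\qquad 0\preceq T\preceq\mu_{\max}V, \tag{2}$$

with $0<\lambda_{\min}<\lambda_{\max}$ and $\mu_{\max}>0$.

Bai, Benzi and Chen [2] developed the HSS iteration [3] into the PMHSS iteration, which solves alternately with $\alpha V+W$ and $\alpha V+T$. Li, Yang and Wu [14] removed the first shift and obtained the lopsided PMHSS (LPMHSS) iteration. With quasi-optimal parameters, the spectral radii of the two methods are bounded respectively by

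$$\gamma=\frac{\sqrt{\lambda_{\min}+\lambda_{\max}}}{\sqrt{\lambda_{\min}}+\sqrt{\lambda_{\max}}},\qquad \sigma=\frac{\mu_{\max}}{\sqrt{\lambda_{\min}^2+\mu_{\max}^2}}. \tag{3}$$

In [14] the choice between the methods is made by comparing these bounds. Many further two-step schemes have been proposed; see, for example, [7, 16, 20, 22].

Such comparisons leave the underlying question open: given the spectral information and a list of affordable solves, which solves should be used, in what order, and how fast can the best method be?

Tight rates are known for particular Douglas–Rachford and Peaceman–Rachford schemes [4, 11], and field-of-values bounds are known for GMRES with a fixed preconditioner [18]. Lower bounds of the correct order are available for matrix-vector methods [6, 8, 17], and for convex minimization with local or proximal solves [1, 21]. We know of no earlier result that determines the optimal factor for a general family of solves from which a method may choose adaptively. We give such a result, in a setting much wider than (1)–(2).

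**The problem class.** Let $H=(H_1,\dots,H_m)$ be Hermitian matrices of a common order $n$. For $c,s\in\mathbb C^m$, write

$$H(c)=\sum_jc_jH_j,\qquad c(s)=\sum_jc_js_j .$$

For a matrix $M$, put $\operatorname{Re}M=(M+M^*)/2$. Fix a closed convex cone $\Gamma\subset\mathbb R^m$ that has interior points and contains no line. Its dual cone is $\Gamma^*=\{g\in\mathbb R^m: g(s)\ge0\text{ on }\Gamma\}$. The class $\mathcal H(\Gamma)$ consists of all tuples $H$, of any order, such that

$$(x^*H_1x,\dots,x^*H_mx)\in\Gamma\setminus\{0\}\qquad\text{for all }x\ne0 .$$

Thus the available information is that $H(g)\succeq0$ for $g\in\Gamma^*$, with definiteness for interior $g$. In (2), $H=(V,W,T)$ and $\Gamma$ is the cone over a rectangle.

Call $c$ *regular* if $c(s)\neq0$ on $\Gamma\setminus\{0\}$. This holds exactly when $H(c)$ is nonsingular throughout the class. The system matrix is $A=H(a)$ with $a$ regular. The admissible solves are those with $H(p)$, $p\in\mathcal P$, where $\mathcal P$ is any nonempty set of regular vectors containing no multiple of $a$.

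The set $a(\Gamma)$ is a sector of some opening $2\theta<\pi$. Choose $|\delta_0|=1$ so that $\delta_0a(\Gamma)$ is symmetric about the positive axis, and put

$$N=\operatorname{Re}(\delta_0A)\succ0,\qquad \operatorname{res}(x)=\frac{\|b-Ax\|_{N^{-1}}}{\|b\|_{N^{-1}}}.$$

Replacing $N$ by $H(g)$ with $g$ interior to $\Gamma^*$, such as $V$, changes $\operatorname{res}(x)$ only by factors that are uniform over the class.

**Definition 1** A *$k$-solve method* is a deterministic procedure that receives $b$ and returns a vector $x$. It accesses $H$ through products $v\mapsto H(c)v$, $c\in\mathbb C^m$, and through at most $k$ solves $v\mapsto H(p)^{-1}v$, $p\in\mathcal P$. One call may act on a block of vectors. The vectors, the coefficients $c$ and $p$, and the output may depend arbitrarily on earlier answers. The total number of submitted vectors is at most some $L$, which is arbitrary but independent of $n$, $H$ and $b$.

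This covers preconditioned HSS, PMHSS, LPMHSS and alternating direction iterations with any deterministic choice of admissible shifts. It also covers their GMRES and Anderson accelerations. Let $\mathcal R_k$ be the infimum, over all $k$-solve methods, of the worst value of $\operatorname{res}(x)$ over $H\in\mathcal H(\Gamma)$ and $b\ne0$.

**Definition 2** Let $0\le r<1$. An *$r$-splitting* for $p$ consists of numbers $\delta,\nu\in\mathbb C$ with $|\delta|=1$, and finitely many $g_j\in\Gamma^*$ and $y_j\in\mathbb C$ with $|y_j|\le1$, such that

$$\operatorname{Re}(\delta a)=\sum_jg_j,\qquad \nu p=\delta a+r^2\,\overline{\delta a}-2r\sum_jy_jg_j. \tag{4}$$

We write $\rho(p)$ for the infimum of all such $r$.

An $r$-splitting depends only on $\Gamma$, $a$ and $p$. It defines an iteration in which every solve uses the same matrix.

**Algorithm 1 The fully lopsided iteration**

Given an $r$-splitting, put $G_j=H(g_j)$ and $z_j^{(0)}=0$. For $k=0,1,2,\dots$, compute

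$$\begin{cases}\nu H(p)\,x^{(k+1)}=(1-r^2)\,\delta b+2r\sum_j(r-y_j)\,G_jz_j^{(k)},\\[2pt] z_j^{(k+1)}=x^{(k+1)}+ry_j\big(z_j^{(k)}-x^{(k+1)}\big).\end{cases} \tag{5}$$

Our main result is that

$$\lim_{k\to\infty}\mathcal R_k^{1/k}=\inf_{p\in\mathcal P}\rho(p),$$

and that Algorithm 1 achieves the factor $\rho(p)$. The set $\mathcal P$ need not be convex, and the matrices $A$ and $H(p)$ need not be Hermitian.

Several ingredients have earlier sources. Algorithm 1 is related to the second-order Richardson method [12] and to the Eyre–Milton scheme [9]. The duality in Lemma 1 was suggested by Lempert's theory [13] and the extremal ellipses of [5]. Tridiagonal examples and resisting oracles are classical [15], and chains that a local solve cannot cross appear in [1, 21]. The key step here, Lemma 2, joins the worst cases of different solves without any loss. Its idea comes from impedance matching in cascades of two-port networks; compare [23]. The proofs below use no results from these works.

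Section 2 analyzes Algorithm 1, and Section 3 compares it with all other $k$-solve methods. Section 4 evaluates the optimal factor for (1)–(2) and for alternating direction methods. Section 5 concludes.

## 2 Convergence analysis of the fully lopsided iteration

The number $\rho(p)$ does not change when $a$ is multiplied by a nonzero scalar. In Sections 2 and 3 we may therefore assume $\delta_0=1$, so that $\operatorname{Re}a(s)>0$ on $\Gamma\setminus\{0\}$.

We first describe the obstruction to an $r$-splitting. Let

$$\mathcal K=\{(s,\xi)\in\mathbb R^m\times\mathbb C^m:\ s+\operatorname{Re}(w\xi)\in\Gamma\ \text{ for all }|w|\le1\}$$

be the cone of parametrized ellipses in $\Gamma$. An *$r$-link* for $p$ is a nonzero pair $(s,\xi)\in\mathcal K$ such that

$$a(\xi)+2r\,a(s)+r^2a(\bar\xi)=0,\qquad p(\xi)=0. \tag{6}$$

**Lemma 1** *Let $p\in\mathcal P$. Then $0<\rho(p)<1$, and for $r=\rho(p)$ there exist*

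*(i) an $r$-splitting with $\nu\ne0$ and at most $3m$ terms;*

*(ii) an $r$-link with $s\neq0$ and $r|a(\bar\xi)|<|a(\xi)|$.*

*Proof* For $(s,\xi)\in\mathcal K$ and $|w|\le1$, the two vectors $s\pm\operatorname{Re}(w\xi)$ lie in $\Gamma$ and have sum $2s$. Hence $s=0$ forces $\xi=0$, and the pairs with $\operatorname{Re}a(s)=1$ form a compact convex base of $\mathcal K$. In particular, the set of $r\in[0,1]$ that admit a link is closed.

*Step 1: the boundary of a link avoids the origin.* Suppose $s+\operatorname{Re}(w_0\xi)=0$ with $|w_0|=1$. Then

$$(1-\cos t)\,s-\sin t\,\operatorname{Im}(w_0\xi)\in\Gamma\qquad\text{for all real }t.$$

Dividing by $|t|$ and letting $t\to0^\pm$ gives $\pm\operatorname{Im}(w_0\xi)\in\Gamma$. Thus $w_0\xi=-s$. Now $p(\xi)=0$ gives $p(s)=0$, so $s=0$, a contradiction.

For $r=1$, equation (6) would give $a(s+\operatorname{Re}\xi)=0$. So there is no $1$-link, and by closedness there is no $r$-link for $r$ near $1$.

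*Step 2: if $0<r<1$ and there is no $r$-link, there is an $r$-splitting.* The left sides of (6) map the base of $\mathcal K$ onto a compact convex subset of $\mathbb C^2$ that misses the origin. By separation, there are $\delta,\nu\in\mathbb C$ for which

$$\ell(s,\xi)=2r\,\operatorname{Re}(\delta a)(s)+\operatorname{Re}\big[(\delta a+r^2\overline{\delta a}-\nu p)(\xi)\big]$$

is positive on the base. Taking $\xi=0$ shows that $\delta\neq0$, and we normalize $|\delta|=1$.

The cone $\mathcal K$ is defined by the nonnegativity of the functionals

$$(s,\xi)\mapsto g(s)+\operatorname{Re}\big(y\,g(\xi)\big),\qquad g\in\Gamma^*,\ |y|\le1 .$$

Its dual cone is therefore the closure of the convex cone they generate. The functional $\ell$ is interior to the dual cone, and a convex set has the same interior as its closure. Hence $\ell$ is a finite sum $2r\sum_j\big(g_j(s)+\operatorname{Re}(y_jg_j(\xi))\big)$. Comparing coefficients gives (4).

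*Step 3: proof of (i).* Steps 1 and 2 show that $\rho(p)<1$. By Carathéodory's theorem, applied to $(\sum g_j,\sum y_jg_j)\in\mathbb R^{3m}$, any splitting can be reduced to $3m$ terms. The $g_j$ are bounded, because their sum is bounded and $\Gamma^*$ contains no line. Then $\nu$ is bounded too, so the infimum is attained. It is positive since $p$ is not a multiple of $a$.

If $\nu=0$, taking real parts in (4) gives $\sum(1+r^2-2r\operatorname{Re}y_j)g_j=0$. Then all $g_j$ vanish and $(1-r^2)\delta a=0$, which is impossible.

*Step 4: proof of (ii).* By Step 2, links exist for $0<r<\rho(p)$. By closedness one exists for $r=\rho(p)$. Put

$$f(w)=a(\xi)w^2+2a(s)w+a(\bar\xi).$$

On $|w|=1$, the function $f(w)/(2w)=a(s+\operatorname{Re}(w\xi))$ has positive real part, by Step 1. The argument principle shows that $f$ has exactly one zero in the open unit disc. By (6), it also vanishes at $1/r$. Hence $a(\xi)\ne0$, and the zero inside the disc is $r\,a(\bar\xi)/a(\xi)$. □

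**Theorem 1** *Let $H\in\mathcal H(\Gamma)$, and run Algorithm 1 with an $r$-splitting for $p\in\mathcal P$. With $x_*=A^{-1}b$ and $\|v\|_j^2=v^*G_jv$, the quantity*

$$\Phi_k=\sum_j\|z_j^{(k)}-x_*\|_j^2$$

*satisfies $\Phi_{k+1}\le r^2\Phi_k$. Moreover,*

$$\operatorname{res}(x^{(k)})\le\frac{2r^k}{(1-r)\cos\theta},\qquad k\ge1. \tag{7}$$

*Proof* The iteration is well defined, since Step 3 above shows that $\nu\ne0$. Each $G_j$ is positive semidefinite, and $G:=\sum G_j=\operatorname{Re}(\delta A)$. By (4),

$$\nu H(p)=(1-r^2)\,\delta A+2r\sum_j(r-y_j)G_j .$$

Put $e=x^{(k+1)}-x_*$ and $d_j=z_j^{(k)}-x^{(k+1)}$. The first line of (5) becomes

$$(1-r^2)\,\delta Ae=2r\sum_j(r-y_j)G_jd_j. \tag{8}$$

The errors of $z_j^{(k)}$ and $z_j^{(k+1)}$ are $e+d_j$ and $e+ry_jd_j$. Therefore

$$\Phi_{k+1}-r^2\Phi_k=(1-r^2)\,e^*Ge-2r\operatorname{Re}\sum_j(r-y_j)\,e^*G_jd_j-r^2\sum_j(1-|y_j|^2)\|d_j\|_j^2 .$$

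Multiplying (8) by $e^*$ and taking real parts shows that the first two terms cancel. Hence $\Phi_{k+1}\le r^2\Phi_k$.

Next, $|r-y_j|\le|1-ry_j|$ and $(1-ry_j)d_j=z_j^{(k)}-z_j^{(k+1)}$. For any vector $u$, equation (8) and the Cauchy–Schwarz inequality give

$$|u^*Ae|\le\frac{2r}{1-r^2}\,\|u\|_G\big(\sqrt{\Phi_k}+\sqrt{\Phi_{k+1}}\big)\le\frac{2r^{k+1}}{1-r}\,\|u\|_G\,\|x_*\|_G .$$

For every $v$ we have $\|v\|_G^2\le|v^*Av|\le\|v\|_N^2/\cos\theta$. Also $\|x_*\|_N^2=\operatorname{Re}(x_*^*b)$, so $\|x_*\|_N\le\|b\|_{N^{-1}}$. Taking the supremum over $\|u\|_N=1$ proves (7). □

*Remark 1* Suppose that $\Gamma^*$ has finitely many generators $f_j$. By collecting terms we may take $g_j=\pi_jf_j$ with $\pi_j\ge0$. Put $\eta_j=y_j\pi_j$, and replace the normalization $|\delta|=1$ by $\sum\pi_j=1$. For fixed $r$, conditions (4) are then linear equations with the constraints $|\eta_j|\le\pi_j$. This is a second-order cone problem whose size does not depend on $n$.

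## 3 Comparison with all alternating methods

We build a hard system as a chain of $2\times2$ blocks. An *element* is an $m$-tuple $B$ of Hermitian $2\times2$ matrices such that $(x^*B_jx)_j\in\Gamma$ for all $x\in\mathbb C^2$, and whose $(2,2)$ entries do not all vanish. We display it as one matrix with entries in $\mathbb C^m$, and write $B(c)=\sum c_jB_j$.

**Lemma 2** *Let $F\in a(\Gamma)$ be nonzero.*

*(i) For every $p\in\mathcal P$ there is an element $B$ with $B(p)_{21}=0$ such that the column sums of $B(a)$ are $-F$ and $F'$, where $|F'|\le\rho(p)^{-2}|F|$.*

*(ii) For every $\varepsilon>0$ there is an element $B$ such that the column sums of $B(a)$ are $-F$ and $F'=(1+\varepsilon)F$.*

*Proof* (i) Let $r=\rho(p)$, and take the link $(s,\xi)$ of Lemma 1. Put $\chi=-a(\xi)/r\neq0$ and $q=r^2a(\bar\xi)/a(\xi)$. Then $|q|<1$, and (6) gives

$$a(\xi)=-r\chi,\qquad a(\bar\xi)=-\frac{q\chi}{r},\qquad a(s)=\frac{1+q}{2}\,\chi .$$

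Choose $\beta>0$ and $\varphi\in\mathbb R$ so that $F=\beta r^2\chi\frac{1-q}{2}e^{i\varphi}$. Define

$$h_\pm=\frac{1+e^{i\varphi}}2\pm q\,\frac{1-e^{i\varphi}}2,\qquad B=\beta\begin{pmatrix}r^2s& r\,\overline{h_+\xi}\\ r\,h_+\xi&|h_+|^2s\end{pmatrix}.$$

The value of $B$ at $x\in\mathbb C^2$ is

$$\beta\Big[\big(r^2|x_1|^2+|h_+x_2|^2\big)s+\operatorname{Re}\big(2rh_+x_1\bar x_2\,\xi\big)\Big].$$

It lies in $\Gamma$ because $(s,\xi)\in\mathcal K$. Also $B(p)_{21}=\beta rh_+p(\xi)=0$.

The first column sum of $B(a)$ is

$$\beta r^2\chi\Big(\frac{1+q}2-h_+\Big)=-F .$$

If $h_+=0$, this would say $-F=\beta r^2a(s)$, although $F$ and $a(s)$ both have positive real part. So $h_+\ne0$, and $B$ is an element.

The second column sum is

$$F'=\beta\chi\,\overline{h_+}\Big(\frac{1+q}2h_+-q\Big)=\beta\chi\,\frac{1-q}2\,\overline{h_+}\,h_- .$$

Consequently,

$$r^2\,\frac{|F'|}{|F|}=|h_+h_-|=\Big|\cos^2\frac\varphi2+q^2\sin^2\frac\varphi2\Big|\le1. \tag{9}$$

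(ii) Write $F=a(s)$ with $s\in\Gamma$, and take

$$B=\frac1\varepsilon\begin{pmatrix}s&-(1+\varepsilon)s\\-(1+\varepsilon)s&(1+\varepsilon)^2s\end{pmatrix}.\qquad\square$$

In the chain below, the phase of $F$ depends on the solves used earlier. Inequality (9) holds for every phase, which is why changing the solve gains nothing.

**Theorem 2** *For every $k$-solve method and every $0<\eta<1$, there are $H\in\mathcal H(\Gamma)$ and $b\ne0$ for which the output satisfies*

$$\operatorname{res}(x)\ge\eta\prod_t\rho(p_t), \tag{10}$$

*where the product runs over the solves $p_t$ that the method makes on this input. If $\mathcal P\subset\mathbb R^m$, the matrices $H_j$ can be chosen real symmetric.*

*Proof* Treat the output $x$ as one further product call. The method then submits at most $L+1$ vectors, in at most $L+1$ calls. Choose $\varepsilon>0$ with $(1+\varepsilon)^{L+1}\le\eta^{-2}$, and let $n=4L+6$. Take a unit vector $b=u_0$ and a point $s_0\in\Gamma$ with $a(s_0)=1$. Put $F_0=1$.

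*Construction.* Suppose that call $t\ge1$ has been received. Choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to all vectors submitted so far, including those of call $t$. Apply Lemma 2 with $F=F_{t-1}$, using (i) if the call is a solve with $p$, and (ii) if it is a product. Denote the element by $B_t$, and put $F_t=F'$.

Let $U_l=[u_{l-1},u_l]$, and let $\Pi_t$ be the orthogonal projector onto $\{u_0,\dots,u_t\}^\perp$. Define

$$C_j^{(t)}=s_{0,j}\,u_0u_0^*+\sum_{l=1}^tU_lB_{l,j}U_l^*,\qquad H_j^{(t)}=C_j^{(t)}+s_{0,j}\Pi_t. \tag{11}$$

We answer call $t$ using $H^{(t)}$.

At any vector $v$, each term of (11) contributes a point of $\Gamma$. If the total is zero, all contributions vanish, since $\Gamma$ contains no line. The first and last terms then give $u_0^*v=0$ and $\Pi_tv=0$. The nonzero $(2,2)$ entries of the elements give $u_1^*v=0,\dots,u_t^*v=0$ in turn. Hence $H^{(t)}\in\mathcal H(\Gamma)$.

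Put $w_t=u_0+\dots+u_t$. The column sums in Lemma 2 telescope, so

$$w_t^*H^{(t)}(a)=F_t\,u_t^*. \tag{12}$$

In particular, $F_t=w_t^*H^{(t)}(a)w_t$ is a nonzero point of $a(\Gamma)$, and the construction can continue.

*Consistency.* We claim that the answer to call $t$ is correct for every $H^{(t')}$ with $t'\ge t$. A vector submitted in that call has the form $v'+v''$, where

$$v'\in\mathcal U=\operatorname{span}\{u_0,\dots,u_{t-1}\}$$

and $v''$ is orthogonal to all the $u_l$, including those chosen later. On $v''$, every $H_j^{(t')}$ acts as the scalar $s_{0,j}$. On $\mathcal U$, its action does not depend on $t'\ge t$. This proves the claim for products.

For a solve, the condition $B_t(p)_{21}=0$ makes $\mathcal U$ invariant under the nonsingular matrix $H^{(t')}(p)$. Its inverse on $\mathcal U$ is therefore also independent of $t'$.

*The residual.* Let $t$ now be the last call, which submits $x$, and take $H=H^{(t)}$. By determinism and consistency, the method makes exactly the calls above on the input $(H,b)$ and returns $x$. Since $u_t^*x=0$, equation (12) gives

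$$w_t^*(b-Ax)=1 .$$

By Lemma 2,

$$\|w_t\|_N^2=\operatorname{Re}F_t\le|F_t|\le(1+\varepsilon)^{L+1}\prod_{\text{solves }p}\rho(p)^{-2}.$$

Finally, $N\succeq u_0u_0^*$ implies $\|b\|_{N^{-1}}\le1$. Thus $\operatorname{res}(x)\ge1/\|w_t\|_N$, which proves (10).

*Real matrices.* Suppose that all $p$ are real. Choose each $u_t$, including $u_0$, in the form $(e+ie')/\sqrt2$. Here $e,e'$ are real orthonormal vectors, orthogonal to the real and imaginary parts of the earlier $u_l$ and of all submitted vectors. The value of $n$ leaves room for this choice. The vectors $u_0,\bar u_0,u_1,\bar u_1,\dots$ are then orthonormal.

Replace (11) by

$$H_j^{(t)}=C_j^{(t)}+\overline{C_j^{(t)}}+s_{0,j}\Pi_t,$$

where $\Pi_t$ now projects onto the complement of all $u_l,\bar u_l$ with $l\le t$. These matrices are real symmetric, and the tuple lies in $\mathcal H(\Gamma)$. For real $p$, the conjugate of a solve element also has a zero $(2,1)$ entry at $p$. The consistency argument therefore holds with $\mathcal U+\overline{\mathcal U}$ in place of $\mathcal U$. Equation (12) and the residual estimate are unchanged. □

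**Corollary 1** *Let $\rho_*=\inf_{p\in\mathcal P}\rho(p)$. For all $k\ge1$ and $p\in\mathcal P$,*

$$\rho_*^{\,k}\le\mathcal R_k\le\frac{2\rho(p)^k}{(1-\rho(p))\cos\theta}.$$

*Hence $\lim_{k\to\infty}\mathcal R_k^{1/k}=\rho_*$. If $\mathcal P\subset\mathbb R^m$, the same holds when the class is restricted to real symmetric tuples.*

*Proof* Let $\eta\to1$ in Theorem 2, and apply Theorem 1 with $r=\rho(p)$. □

*Remark 2* Unequal prices do not restore an advantage to alternation. Suppose a solve with $p$ costs $c_p>0$. By (10), the best factor per unit cost is $\inf_p\rho(p)^{1/c_p}$, which is again approached with one fixed solve.

*Remark 3* The lower bound concerns deterministic methods and the worst case over all orders $n$. It does not apply when further information is available, such as commutativity, sparsity, or $V=I$ in (2). It also counts a solve as one unit whether the right-hand side is real, complex or a block.

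## 4 Complex symmetric systems and other examples

For a compact convex set $K\subset\mathbb C\setminus\{0\}$, let $\angle K$ be the opening of the smallest sector with apex $0$ that contains $K$. For real solves, $\rho(p)$ has the following geometric description.

**Lemma 3** *Let $p\in\mathcal P$ be real and positive on $\Gamma\setminus\{0\}$. Then $\rho(p)=\tan(\omega/2)$, where $2\omega$ is the least value of $\angle D$ over closed discs $D\not\ni0$ that admit a representation*

$$p=\sum_jg_j,\qquad a=\sum_j\zeta_jg_j,\qquad g_j\in\Gamma^*,\ \zeta_j\in D. \tag{13}$$

*Proof* The disc

$$D_r=\Big\{\frac{1+r^2-2ry}{1-r^2}:|y|\le1\Big\}=\{\tau:|\tau-1|\le r|\tau+1|\}$$

has $\angle D_r=4\arctan r$. After rescaling, (4) says that for some nonzero $\delta,\nu$,

$$\operatorname{Re}(\delta a)=\sum_j g_j,\qquad \nu p=\delta a+\sum_j(\tau_j-1)g_j,\qquad\tau_j\in D_r .$$

The substitution $g_j\mapsto(\operatorname{Re}\tau_j)g_j$, $\tau_j\mapsto(1-i\operatorname{Im}\tau_j)/\operatorname{Re}\tau_j$ is an involution that preserves $D_r$. It turns these conditions into

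$$(\operatorname{Re}\nu)\,p=\sum_j g_j,\qquad \delta a=\nu p+\sum_j(\tau_j-1)g_j,\qquad\tau_j\in D_r .$$

Since $p$ is not a multiple of $a$, the $g_j$ do not all vanish, and we may scale so that $\operatorname{Re}\nu=1$. Then (13) holds with $D=(D_r+i\operatorname{Im}\nu)/\delta$, and $\angle D\le\angle D_r$.

Conversely, a disc with $\angle D=4\arctan r$ equals $D_r/\delta$ for some $\delta$. Then (13) gives the last conditions with $\nu=1$. □

We also need an elementary fact. If $z_1,z_2$ lie in the open right half-plane, then

$$\min_{D\ni z_1,z_2}\ \sin\frac{\angle D}{2}=\frac{|z_1-z_2|}{|z_1|+|z_2|}. \tag{14}$$

For a disc with centre $c$, the identity $c(z_1-z_2)=z_1(c-z_2)-z_2(c-z_1)$ gives the lower bound. Equality holds when $1/c=(|z_1|/z_1+|z_2|/z_2)/(|z_1|+|z_2|)$.

We return to (1)–(2), and abbreviate $\lambda=\lambda_{\min}$, $\Lambda=\lambda_{\max}$ and $\mu=\mu_{\max}$.

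**Theorem 3** *For the class (1)–(2), admit solves with all regular real combinations $\alpha V+\beta W$ and $\alpha V+\beta T$. The optimal convergence factor per solve is*

$$\rho_*=\tan\Big(\tfrac12\min\{\omega_W,\omega_T\}\Big),$$

*where*

$$\sin\omega_W=\frac{\mu}{\lambda+\sqrt{\lambda^2+\mu^2}},\qquad 2\omega_T=\inf_{D'}\angle\big(D'+i[0,\mu]\big).$$

*The infimum runs over discs $D'\supset[\lambda,\Lambda]$ with $0\notin D'+i[0,\mu]$. Among the solves $\alpha V+\beta W$, the unshifted matrix $W$ is optimal and has the factor $\tan(\omega_W/2)$.*

*Proof* By Corollary 1, it suffices to minimize $\rho(p)$ over each family separately. After a change of sign, Lemma 3 applies to every admissible $p$.

*Solves $\alpha V+\beta W$.* Condition (13) implies $a(s)/p(s)\in D$ for every nonzero $s\in\Gamma$. The points $(1,\lambda,0)$ and $(1,\lambda,\mu)$ give the same value of $p$, so (14) yields $\omega\ge\omega_W$. For the solve $W$, take the two semidefinite pieces $W-(\lambda/\mu)T$ and $(\lambda/\mu)T$, with $\zeta_1=1$ and $\zeta_2=1+i\mu/\lambda$. By (14), this gives equality.

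*Solves $\alpha V+\beta T$.* The generators of $\Gamma^*$ correspond to

$$E_1=\frac{\Lambda V-W}{\Lambda-\lambda},\qquad E_2=\frac{W-\lambda V}{\Lambda-\lambda},\qquad E_3=V-\frac T\mu,\qquad E_4=\frac T\mu .$$

Their only linear relation is $E_1+E_2=E_3+E_4$. Hence the representations of $A$ are

$$A=(\lambda-z)E_1+(\Lambda-z)E_2+zE_3+(z+i\mu)E_4,\qquad z\in\mathbb C. \tag{15}$$

Since $D$ is convex, (13) is equivalent to the following: $H(p)=\sum\pi_jE_j$ with $\pi_j\ge0$, and for some $z$ the $j$th coefficient in (15) lies in $\pi_jD$. The solve belongs to the present family exactly when $\pi_1=\pi_2$.

Given such a representation, the disc $D'=\pi_1D+z$ contains $\lambda$ and $\Lambda$, so $\pi_1>0$. The set

$$D'+i[0,\mu]=\pi_1D+[z,z+i\mu]$$

misses $0$ and lies in the sector spanned by $D$. Thus $\omega\ge\omega_T$.

Conversely, let $D'$ be admissible, and let $S$ be the sector spanned by $D'+i[0,\mu]$. The intersection $S\cap(S-i\mu)$ is a translate $z+S$. Therefore $z\in S$, $z+i\mu\in S$ and $D'-z\subset S$. Enlarge $D'-z$ to a disc $D$ tangent to both sides of $S$. Then $\pi_1=\pi_2=1$, together with suitable $\pi_3,\pi_4\ge0$, gives a representation with $\angle D=\angle(D'+i[0,\mu])$. □

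The number $\tan(\omega_W/2)$ is the classical Chebyshev factor of the segment $[1,1+i\mu/\lambda]$; compare [10]. Unless $\Lambda/\lambda$ is small, the remaining minimization can be removed.

**Corollary 2** *In Theorem 3, assume $\kappa=\Lambda/\lambda\ge8$, and put*

$$\alpha_\star=\sqrt{\lambda\Lambda},\qquad \tau=\frac{\lambda+\Lambda}{2\alpha_\star},\qquad\omega_0=\arctan\tau .$$

*If*

$$\mu_{\max}\le2\tau\sqrt{1+\tau^2}\;\lambda_{\min}, \tag{16}$$

*then $\rho_*=\tan(\omega_W/2)$, attained by solving only with $W$. Otherwise $\rho_*=\tan(\omega_0/2)$, attained by solving only with $\alpha_\star V+T$.*

*Proof* Put $c=(\lambda+\Lambda)/2$. Let $D(y)$ be the disc with centre $c+iy$ whose boundary passes through $\lambda$ and $\Lambda$. Its radius is $R=(c^2+y^2-\alpha_\star^2)^{1/2}$. Its tangents from $0$ have length $\alpha_\star$, so $\angle D(y)=2\arctan(R/\alpha_\star)$.

The disc $D(\alpha_\star)$ contains $\lambda$, $\Lambda$ and $i\alpha_\star$. Apply (13) with the pieces $E_1$, $E_2$ and $T/\alpha_\star$. This shows that the solve $\alpha_\star V+T$ has a factor at most $\tan(\omega_0/2)$, so $\omega_T\le\omega_0$.

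Since $\mu/\lambda=2\sin\omega_W/\cos^2\omega_W$, condition (16) is equivalent to $\omega_W\le\omega_0$. It remains to prove that $\omega_T\ge\min\{\omega_W,\omega_0\}$.

By (14), $\sin\omega_T\ge(\kappa-1)/(\kappa+1)$. This gives $\omega_T\ge\omega_W$ whenever $\mu/\lambda\le(\kappa^2-1)/(2\kappa)$. In the remaining case,

$$\mu>\lambda\,\frac{\kappa^2-1}{2\kappa}\ge\lambda\,\frac{8\kappa^{3/2}}{(\kappa-1)^2}=\frac{2\alpha_\star^3}{c^2-\alpha_\star^2}. \tag{17}$$

The middle inequality holds at $\kappa=8$. Its left side increases with $\kappa$ and its right side decreases.

Every disc containing $\lambda$ and $\Lambda$ contains some $D(y)$, so it suffices to consider these discs. If $|y|\ge\alpha_\star$, then already $\angle D(y)\ge2\omega_0$.

Let $|y|<\alpha_\star$. Then $D(y)$ lies in the open right half-plane. Let $-\phi_-$ be the argument of the lower tangent from $0$ to $D(y)$, so that $0<\phi_-<\pi/2$. Let $\phi_+$ be the argument of the upper tangent to $D(y)+i\mu$. The latter tangent has length

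$$l=(\alpha_\star^2+2y\mu+\mu^2)^{1/2}\le\alpha_\star+\mu .$$

Differentiate the tangency conditions $c\sin\phi_-+y\cos\phi_-=R$ and $c\sin\phi_+-(y+\mu)\cos\phi_+=R$ with respect to $y$. This gives

$$R\phi_-'=-\sin\phi_-,\qquad R\phi_+'=\sin\phi_+-\mu/l .$$

As $y$ increases to $\alpha_\star$, the angle $\phi_-$ decreases to $2\omega_0-\pi/2$, and $\phi_+$ tends to $\pi/2$. By (17),

$$R(\phi_-+\phi_+)'\le\frac{\alpha_\star}{\alpha_\star+\mu}-\frac{c^2-\alpha_\star^2}{c^2+\alpha_\star^2}\le0 .$$

Hence $\phi_-+\phi_+\ge2\omega_0$, and $\omega_T=\omega_0$. □

*Example 1* In our notation, the criterion of [14] for preferring LPMHSS to PMHSS is $\mu_{\max}\le\sqrt\tau\,\lambda_{\min}$. For large $\kappa$, this threshold has order $\kappa^{1/4}\lambda_{\min}$. The threshold (16) between the two optimal solves is instead asymptotic to $\lambda_{\max}/2$.

For $\kappa=100$, the two thresholds for $\mu_{\max}/\lambda_{\min}$ are about $2.25$ and $52.0$. Table 1 evaluates the formulas in this case. We list $\rho_*^2$ because one PMHSS or LPMHSS step makes two solves.

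**Table 1** Convergence factors per two solves for $\kappa=100$

| $\mu_{\max}/\lambda_{\min}$ | 1 | 10 | 100 |
|---|---|---|---|
| PMHSS bound $\gamma$ | 0.914 | 0.914 | 0.914 |
| LPMHSS bound $\sigma$ | 0.707 | 0.995 | 0.99995 |
| Optimal value $\rho_*^2$ | 0.047 | 0.403 | 0.675 |
| Optimal solve | $W$ | $W$ | $\alpha_\star V+T$ |

*Example 2* Let $A=A_1+\dots+A_d$ with $d\ge2$ Hermitian terms, where $l_jV\preceq A_j\preceq u_jV$ and $0<l_j<u_j$. Admit all regular real solves $\alpha V+\beta A_j$, as in alternating direction methods.

Suppose that $a(s)/p(s)$ ranges over $[c_1,c_2]\subset(0,\infty)$. Every disc in (13) contains $c_1$ and $c_2$. The two pieces proportional to $c_2p-a$ and $a-c_1p$ show that this is sufficient. So $\rho(p)$ is the Chebyshev factor for the condition number $c_2/c_1$.

For a solve involving $A_j$, the case $A_j=l_jV$ gives

$$\frac{c_2}{c_1}\ge\kappa_j:=1+\frac{\sum_{t\ne j}(u_t-l_t)}{\sum_tl_t}.$$

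Equality holds for the solve $A_j+\sum_{t\ne j}l_tV$. By Corollary 1,

$$\rho_*=\min_j\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1}.$$

Thus no deterministic choice of directions and real shifts has a better worst-case factor than conjugate gradients preconditioned by one suitably shifted term. For two commuting terms, by contrast, cyclic shifts need a number of solves per digit that is only logarithmic in the condition number [19].

## 5 Conclusions

We have determined the optimal worst-case convergence factor per solve for deterministic methods, when the system and the solves are linear combinations of Hermitian matrices known only through semidefinite inequalities. Each solve has its own factor $\rho(p)$. The product of these factors bounds every adaptive sequence of solves from below, and a short recurrence with one fixed solve attains its own factor.

For the class (1)–(2) with $\lambda_{\max}/\lambda_{\min}\ge8$, an optimal method with real shifts needs a single factorization. It uses either the first matrix $W$ of LPMHSS or the second matrix $\alpha_\star V+T$ of PMHSS, and (16) decides which.
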